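\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathbf{d}}

\title{Closed sets with Lipschitz normal cones:\\ automatic integrability, rigidity and flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which closed subsets of $\R^p$ have a truncated limiting normal cone that is Lipschitz continuous in the Hausdorff distance. This condition was recently introduced in the analysis of a linearized ADMM, with smooth manifolds as the only examples. Our main result is a Frobenius theorem that needs no involutivity hypothesis: wherever the span of the normal cone of an arbitrary closed set is Lipschitz, the set is laminated by $C^{1,1}$ manifolds having this span as their normal space. In particular, a set with Lipschitz normal cones is laminated on a dense open subset. The theorem fails for every modulus of continuity weaker than Lipschitz. For Clarke regular or definable sets, we prove that a modulus forces the set to be a manifold exactly when it satisfies Osgood's condition. We also characterize the Lipschitz cone fields that can be prescribed as normal cones on a nowhere dense set. Finally, we show that Lipschitz normal cones alone do not make the ADMM converge, and we identify the missing condition in its multiplier estimate.
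\end{abstract}

\section{Introduction}

Splitting methods are often applied to nonconvex problems with two blocks of variables:
\begin{equation}\label{problem}
\min_{x\in\R^n,\;y\in\Y}\ f(x)+g(x)+h(y)\qquad\text{s.t.}\quad F(x)+Gy=0,
\end{equation}
where $f,h,F$ are smooth, $g$ is nonsmooth, $G\in\R^{m\times p}$ has full row rank and $\Y\subseteq\R^p$ is closed. The usual analysis of the alternating direction method of multipliers (ADMM) takes $\Y=\R^p$. To treat other sets with their inexact linearized ADMM (iL-ADMM), El Bourkhissi and Necoara \cite[Assumption 2]{EN} require
\begin{equation}\label{lip}
\dist_H\big(N_\Y(y)\cap\mathbb B,\;N_\Y(y')\cap\mathbb B\big)\le\kappa\|y-y'\|\qquad\forall y,y'\in\Y,
\end{equation}
where $N_\Y$ is the limiting normal cone, $\mathbb B$ is the closed unit ball and $\dist_H$ is the Hausdorff distance. Their examples are smooth manifolds, such as affine subspaces and spheres, and they leave it to the reader to find others. Our question is: \emph{what are the sets that satisfy \eqref{lip}?}

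One might expect only manifolds, since balls and boxes violate \eqref{lip} at the boundary. However, the Sierpi\'nski carpet satisfies \eqref{lip} with $\kappa=0$: at every point, its normal cone is the union of the two coordinate axes. The product of a Cantor set and a line satisfies it too. We show that a product of a smooth factor and a rough factor is the general local picture, outside a nowhere dense set on which the cones are almost unrestricted.

\medskip
\noindent\textit{Related work.} Smoothness of a set has been deduced from the continuity of its tangent spaces under prior assumptions on the set, for example for hypersurfaces in \cite{GH}. The closest result is due to Sampaio \cite{Sam}: a pure-dimensional definable set whose tangent spaces extend to a locally Lipschitz map is a $C^{1,1}$ manifold. He also treats log-Lipschitz maps; see \cite{RoS} for further developments.

For arbitrary closed sets, Bony \cite{Bony} and Brezis \cite{Bre} proved that the flow of a Lipschitz vector field orthogonal to all normals preserves the set. Bony also proved that the bracket of two \emph{smooth} fields with this property has it again. This is the smooth prototype of our main theorem. Brackets of Lipschitz fields exist only almost everywhere, and the set may have measure zero. The Frobenius and commutation theorems for Lipschitz fields in \cite{Sim,RS,MM} concern open domains and take a bracket condition as a hypothesis.

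Functions with a large prescribed subdifferential at every point were constructed in \cite{BMW}, and Section~\ref{sec:flex} is in the same spirit. On the algorithmic side, \cite{LYCM} proves convergence of fixed-penalty ADMM with two nonsmooth prox-regular blocks under a subtransversality condition, which is different from \eqref{lip}.

\medskip
\noindent\textit{Contributions:} Write $L_\Y(y):=N_\Y(y)^\perp$.

\smallskip
\noindent\textbf{(i)} If $L_\Y$ is Lipschitz near a point, then it is integrable there. Locally, $\Y$ is a bi-Lipschitz product whose leaves are $C^{1,1}$ manifolds with tangent spaces $L_\Y$ (Theorem~\ref{thm:main}). Under \eqref{lip}, this holds on a dense open subset of $\Y$.

\smallskip
\noindent\textbf{(ii)} The Lipschitz modulus is the exact threshold. For every weaker modulus, there is a closed set in $\R^4$ whose normal cones are planes varying with that modulus and for which $L_\Y$ has no integral surface (Theorem~\ref{thm:sharp}).

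\smallskip
\noindent\textbf{(iii)} A Clarke regular or definable set whose normal cones have an Osgood modulus is a manifold. For every other modulus there is a Clarke regular counterexample (Theorem~\ref{thm:osgood}).

\smallskip
\noindent\textbf{(iv)} A Lipschitz field of nonzero closed cones on a closed nowhere dense set extends to the normal cone map of a set satisfying \eqref{lip} if and only if the convex hull of each cone contains a line (Theorem~\ref{thm:flex}). We also find all convex cones, and all planar cones, that are the normal cone of some set at each of its points (Theorem~\ref{thm:const}).

\medskip
Compared with \cite{Sam}, result (i) needs no definability, and (iii) covers all Osgood moduli and all Clarke regular sets. Compared with \cite{Sim,RS,MM}, commutation of the flows is a conclusion, drawn from data given on $\Y$ only.

Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:int}--\ref{sec:flex} prove (i)--(iv), and Section~\ref{sec:admm} returns to iL-ADMM.

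\section{Preliminaries}\label{sec:prelim}

Throughout, $\Y\subseteq\R^p$ is nonempty and closed, and $B_r$ is the open ball of radius $r$ about the origin. We follow \cite[Chapter 6]{RW}. A vector $n$ is a \emph{regular normal} at $y\in\Y$ if $\langle n,y'-y\rangle\le o(\|y'-y\|)$ for $y'\in\Y$. It is a \emph{proximal normal} if $y$ is a nearest point of $\Y$ to $y+tn$ for some $t>0$. The cone $N_\Y(y)$ consists of the limits of regular, or equivalently proximal, normals at points tending to $y$. The map $N_\Y$ has closed graph. We call $\Y$ \emph{Clarke regular} if all limiting normals are regular. In that case $N_\Y(y)$ and the contingent cone $T_\Y(y)$ are mutually polar convex cones.

For closed cones, not necessarily convex, put $\dd(K,K'):=\dist_H(K\cap\mathbb B,K'\cap\mathbb B)$. Continuity of cone-valued maps refers to $\dd$. Subspaces of different dimensions are at distance one, and polarity preserves $\dd$ on closed convex cones \cite{WW}.

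\begin{definition}[Moduli]
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing only at $0$. It is an \emph{Osgood modulus} if $\int_0^1dr/\omega(r)=\infty$. A map \emph{has modulus $\omega$} if, for some $C$, its values at any $y,y'$ are at distance at most $C\omega(\|y-y'\|)$.
\end{definition}

By concavity, either $\omega(r)=O(r)$ or $\omega(r)/r\to\infty$ as $r\to0$. Bounded Lipschitz maps have every modulus. The next lemma is the Bony--Brezis theorem, whose proof works for Osgood moduli.

\begin{lemma}[Invariance]\label{lem:inv}
Let $X$ be a vector field on $\R^p$ with an Osgood modulus $\omega$, let $U$ be open, and suppose that $\langle X(y),n\rangle\le0$ for all $y\in\Y\cap U$ and $n\in N_\Y(y)$. Then every integral curve $\gamma:[0,T]\to U$ with $\gamma(0)\in\Y$ stays in $\Y$.
\end{lemma}
\begin{proof}
Let $t_0$ be the largest time with $\gamma([0,t_0])\subseteq\Y$, and suppose $t_0<T$. Put $\delta(t)=\dist(\gamma(t),\Y)$. For $t$ near $t_0$, a nearest point $y\in\Y$ to $\gamma(t)$ lies in $U$, and $\gamma(t)-y\in N_\Y(y)$. Hence, for almost every such $t$ with $\delta(t)>0$,
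\[
\delta'\le\big\langle X(\gamma)-X(y),(\gamma-y)/\delta\big\rangle\le C\omega(\delta).
\]
Osgood's condition gives $\delta=0$ near $t_0$, a contradiction.
\end{proof}

We now fix local coordinates. Suppose that $L_\Y$ has an Osgood modulus $\omega$ near $\bar y\in\Y$. Put $d=\dim L_\Y(\bar y)$ and $q=p-d$. After a rigid motion, $\bar y=0$ and $L_\Y(0)=\R^d\times\{0\}$. We write $y=(s,w)\in\R^d\times\R^q$ and call the vectors of $\{0\}\times\R^q$ \emph{vertical}. For $y\in\Y$ near $0$, the space $L_\Y(y)$ is the graph of a linear map $A(y):\R^d\to\R^q$, where $A$ has modulus $\omega$ and $A(0)=0$.

Extend the entries of $A$ to $\R^p$ by McShane's formula, project each column onto the unit ball, and dilate the space. We obtain vector fields $X_i(y)=(e_i,A(y)e_i)$ on $\R^p$, with modulus $\omega$, such that
\[
\|X_i\|\le2,\qquad L_\Y(y)=\spn\{X_1(y),\dots,X_d(y)\}\quad\forall y\in\Y\cap B_{1000}.
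\]
If $\omega(r)=r$, a large enough dilation also gives $\Lip(X_i)\le\ell:=10^{-3}$. By Osgood's uniqueness theorem, each $X_i$ has a continuous flow $\phi_i^t$. A \emph{word} is a composition $W=\phi_{i_1}^{t_1}\cdots\phi_{i_k}^{t_k}$, and its \emph{length} is $|W|=\sum_j|t_j|$. Finally, set
\[
Q=\{s:\|s\|_1<1\},\qquad Z=\{z:\|z\|<1,\ (0,z)\in\Y\},\qquad \Phi(s,z)=\phi_1^{s_1}\cdots\phi_d^{s_d}(0,z).
\]

\begin{lemma}[Topological product]\label{lem:prod}
Every word satisfies $\|W(y)-y\|\le2|W|$, and $W(\Y\cap B_{100})\subseteq\Y$ if $|W|\le200$. The map $\Phi$ is a homeomorphism of $Q\times\R^q$ that preserves $s$ and maps $Q\times Z$ onto an open neighborhood of $0$ in $\Y$.
\end{lemma}
\begin{proof}
The first bound follows from $\|X_i\|\le2$. The trajectories in the second claim therefore stay in $B_{500}$, where Lemma~\ref{lem:inv} applies to $\pm X_i$. The inverse of $\Phi$ is obtained by applying $\phi_d^{-s_d}\cdots\phi_1^{-s_1}$ to $(s,w)$. Both words preserve membership in $\Y$, so for $s\in Q$ and $\|z\|<1$ we have $\Phi(s,z)\in\Y$ exactly when $z\in Z$.
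\end{proof}

\section{Automatic integrability}\label{sec:int}

The sheets $\Phi(Q\times\{z\})$ depend on the order of the flows, so they need not be tangent to $L_\Y$. We first prove that they are tangent to it in the Lipschitz case, and then that no weaker modulus suffices.

\subsection{The Lipschitz case}

Assume $\Lip(X_i)\le\ell$. For $|W|\le200$, Gr\"onwall's inequality gives
\begin{equation}\label{gron}
\Lip(W)\le e^{\ell|W|}\le2,\qquad \Lip(W-\id)\le e^{\ell|W|}-1\le2\ell|W|\le1.
\end{equation}
Let $\phi$ and $\psi$ be the flows of any two of the fields $\pm X_1,\dots,\pm X_d$. The difference $\psi^b\phi^a(y)-\phi^a\psi^b(y)$ equals
\[
\big[(\psi^b-\id)(\phi^a(y))-(\psi^b-\id)(y)\big]-\big[(\phi^a-\id)(\psi^b(y))-(\phi^a-\id)(y)\big].
\]
Hence, for $|a|,|b|\le1$ and $y\in\R^p$,
\begin{equation}\label{area}
\|\psi^b\phi^a(y)-\phi^a\psi^b(y)\|\le8\ell|ab|\le|ab|.
\end{equation}
So the commutator $C_t:=\psi^{-t}\phi^{-t}\psi^t\phi^t$ moves points by $O(t^2)$. In the normal directions we gain one order.

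\begin{lemma}[Cubic bound in normal directions]\label{lem:cubic}
Let $0<t\le1$, let $W$ be a word with $|W|\le26t$, and put $H=WC_tW^{-1}$. Then
\[
|\langle n,H(y)-y\rangle|\le t^3\|n\|\qquad\forall y\in\Y\cap B_{100},\ n\in N_\Y(y).
\]
\end{lemma}
\begin{proof}
Since $H$ is continuous, it suffices to treat a regular normal $n$ of unit length. For $a\in[0,t]$, put
\[
H_a=W\psi^{-t}\phi^{-a}\psi^t\phi^aW^{-1},\qquad\gamma(a)=H_a(y).
\]
Then $|H_a|\le56t$, $\gamma(0)=y$ and $\gamma(t)=H(y)$. Let $a+\tau\in[0,t]$, $z=\phi^aW^{-1}(y)$ and $V=W\psi^{-t}\phi^{-a-\tau}$. We have $\gamma(a+\tau)=V\psi^t\phi^\tau(z)$ and $\gamma(a)=V\phi^\tau\psi^t(z)$. By \eqref{gron} and \eqref{area},
\[
\|\gamma(a+\tau)-\gamma(a)\|\le2t|\tau|.
\]
We transport this increment back to $y$. The point $y_\tau=H_a^{-1}H_{a+\tau}(y)$ lies in $\Y$ by Lemma~\ref{lem:prod}. Since $y_\tau-y=H_a^{-1}(\gamma(a+\tau))-H_a^{-1}(\gamma(a))$, estimate \eqref{gron} gives
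\[
\big\|(y_\tau-y)-(\gamma(a+\tau)-\gamma(a))\big\|\le2\ell\cdot56t\cdot2t|\tau|\le t^2|\tau|.
\]
In particular $\|y_\tau-y\|=O(|\tau|)$, so $\langle n,y_\tau-y\rangle\le o(|\tau|)$. Therefore
\[
\langle n,\gamma(a+\tau)-\gamma(a)\rangle\le t^2|\tau|+o(|\tau|).
\]
Using both signs of $\tau$, we get $|\langle n,\gamma'(a)\rangle|\le t^2$ for almost every $a$. Integration over $[0,t]$ gives the claim.
\end{proof}

The normals at $y$ span $L_\Y(y)^\perp$, but possibly not uniformly in $y$. We therefore concentrate any failure of commutation at a single point, by the bisection argument of Goursat's proof of Cauchy's theorem.

\begin{lemma}[The flows commute on $\Y$]\label{lem:comm}
We have $C_t(y)=y$ for all $y\in\Y\cap B_{10}$ and $0<t\le1$.
\end{lemma}
\begin{proof}
Write $\alpha=\phi^{t/2}$, $\beta=\psi^{t/2}$, $c=C_{t/2}=\beta^{-1}\alpha^{-1}\beta\alpha$ and $c^V=V^{-1}cV$. Cancellation gives $c\,c^\alpha=\beta^{-1}\alpha^{-2}\beta\alpha^2$, and then
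\[
C_t=c^\beta\,c^{\alpha\beta}\,c\,c^\alpha.
\]
Each of the four factors has the form $c^V$ with $|V|\le t$, so its length is at most $4t$. Apply the factors to $y$ in turn. One of them moves the current point $z$ by at least $\|C_t(y)-y\|/4$. By \eqref{gron}, $c$ moves $V(z)$ by at least $e^{-\ell t}$ times this amount. Thus there is a word $U$ with $|U|\le13t$ and
\begin{equation}\label{halve}
\|C_{t/2}(U(y))-U(y)\|\ge\tfrac14e^{-\ell t}\|C_t(y)-y\|.
\end{equation}

Suppose that $C_{t_0}(y_0)\ne y_0$ for some $y_0\in\Y\cap B_{10}$ and $t_0\le1$. Put $t_j=2^{-j}t_0$. Iterating \eqref{halve}, we obtain points $y_{j+1}=U_j(y_j)$ with $|U_j|\le13t_j$. Since $\sum_jt_j<\infty$, there is $c_0>0$ with
\[
\|C_{t_j}(y_j)-y_j\|\ge c_0t_j^2\qquad\forall j\ge0.
\]
The points $y_j$ lie in $\Y$ and converge to some $y_*\in\Y$ with $\|y_*\|\le62$.

Fix $j$. For $k>j$, let $W=U_{k-1}\cdots U_j$ and $H=WC_{t_j}W^{-1}$. Then $|W|\le26t_j$ and $W(y_j)=y_k$. By \eqref{gron}, $\|H(y_k)-y_k\|\ge c_0t_j^2/2$ and $\Lip(H-\id)\le1$. So for large $k$, the vector $v=H(y_*)-y_*$ satisfies $\|v\|\ge c_0t_j^2/4$. It is vertical, because the flows act on $s$ by translations.

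No nonzero vertical vector belongs to $L_\Y(y_*)=N_\Y(y_*)^\perp$. Hence there is $\mu>0$, depending only on $y_*$, such that
\[
\max\{|\langle n,v'\rangle|:n\in N_\Y(y_*)\cap\mathbb B\}\ge\mu\|v'\|\qquad\text{for all vertical }v'.
\]
Lemma~\ref{lem:cubic} now yields $\mu c_0t_j^2/4\le t_j^3$. This is false for large $j$.
\end{proof}

\begin{theorem}[Automatic integrability]\label{thm:main}
Let $\Y\subseteq\R^p$ be closed, suppose that $L_\Y$ is Lipschitz near $\bar y\in\Y$, and let $d=\dim L_\Y(\bar y)$. Then there are an open convex set $Q\subseteq\R^d$, an open ball $B\subseteq\R^{p-d}$, a relatively closed set $Z\subseteq B$ and a bi-Lipschitz map $\Phi$ of $Q\times B$ onto an open neighborhood $U$ of $\bar y$ in $\R^p$ such that
\[
\Y\cap U=\Phi(Q\times Z).
\]
For every $z\in Z$, the leaf $\Phi(Q\times\{z\})$ is a $C^{1,1}$ submanifold whose tangent space at each point $y$ is $L_\Y(y)$.
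\end{theorem}
\begin{proof}
Take $Q,Z,\Phi$ from Lemma~\ref{lem:prod}, and let $B$ be the open unit ball. By \eqref{gron} and $\|X_i\|\le2$, both $\Phi$ and $\Phi^{-1}$ are Lipschitz.

Let $y\in\Y\cap B_3$, and let $a,b$ be rational with $|a|+|b|\le1$. Split $\phi_i^a$ and $\phi_j^b$ into steps of a common length, and exchange adjacent steps by Lemma~\ref{lem:comm}. All intermediate points lie in $\Y\cap B_5$. This gives $\phi_i^a\phi_j^b(y)=\phi_j^b\phi_i^a(y)$, and continuity extends the identity to real $a,b$.

So for $z\in Z$ the factors of $\Phi(s,z)$ may be reordered. Placing $\phi_i^{s_i}$ on the left gives $\partial_{s_i}\Phi(s,z)=X_i(\Phi(s,z))$. These derivatives are Lipschitz in $s$ and span $L_\Y$. Each leaf is a graph over $Q$, so the conclusion follows.
\end{proof}

\begin{corollary}[Structure of sets with Lipschitz normal cones]\label{cor:structure}
Suppose that $N_\Y$, or the Clarke normal cone $\overline{\conv}\,N_\Y$, is locally Lipschitz. Let $\Y_0$ be the set of points near which $\dim L_\Y$ is constant. Then $\Y_0$ is open and dense in $\Y$, and the conclusion of Theorem~\ref{thm:main} holds at every point of $\Y_0$. If the cones are subspaces, then $\Y_0=\Y$.
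\end{corollary}
\begin{proof}
Let $K$ be the cone map in question, so that $\spn K=L_\Y^\perp$. Choose a basis of $\spn K(\bar y)$ in $K(\bar y)\cap\mathbb B$. For $y$ near $\bar y$, it is approximated by uniformly independent vectors $n_i(y)\in K(y)\cap\mathbb B$. Thus $\dim\spn K$ is lower semicontinuous. In any nonempty open subset of $\Y$, it is constant near a point where it is largest, so $\Y_0$ is dense.

If $\bar y\in\Y_0$, the $n_i(y)$ form a basis of $\spn K(y)$, and each is within $O(\|y-y'\|)$ of $K(y')$. Hence $\spn K$ and $L_\Y$ are Lipschitz near $\bar y$. Finally, a continuous field of subspaces has locally constant dimension.
\end{proof}

\begin{remark}[A converse]
Every lamination $\Phi(Q\times Z)$ with $C^{1,1}$ leaves that are graphs over $Q$, a Lipschitz tangent field $L$ and a totally disconnected $Z$ satisfies $N_\Y=L^\perp$. Indeed, normals are orthogonal to the leaves. Conversely, let $n\perp L(\Phi(s_0,z_0))$. For large $R$ and a small closed ball $D$ about $s_0$, the function $\langle n,\Phi(s,z)\rangle-R\|s-s_0\|^2$ has $(s_0,z_0)$ as its only maximizer on $D\times\{z_0\}$. Maximize it on $D\times Z_j$, where the $Z_j$ are compact open subsets of $Z$ shrinking to $z_0$. The maximizers $(s_j,z_j)$ tend to $(s_0,z_0)$ and give regular normals $n-2R(s_j-s_0,0)\to n$.
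\end{remark}

\subsection{Sharpness of the Lipschitz modulus}

\begin{theorem}[No weaker modulus suffices]\label{thm:sharp}
Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. There is a continuous function $u:\R^3\to\R$ whose graph $\Y\subset\R^4$ has the following properties:
\begin{enumerate}[(i)]
\item $N_\Y(y)$ is a two-dimensional subspace for every $y\in\Y$, and $N_\Y$ has modulus $\omega$;
\item $\Y$ contains no two-dimensional $C^1$ submanifold that is everywhere tangent to $L_\Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: construction.} Enumerate the rationals as $c_1,c_2,\dots$, and let $I_k=(c_k-2^{-k},c_k+2^{-k})$. Take $\chi_k\in C_c^\infty(I_k)$ with $0\le\chi_k\le1$ and $\chi_k(c_k)=1$. Put $M_k=10^k$ and $D_k=1+\|\chi_k'\|_\infty+\|\chi_k''\|_\infty$. Since $\omega(r)/r\to\infty$, we can start from $\varepsilon_0=1$ and choose $0<\varepsilon_k\le\varepsilon_{k-1}/10$ such that
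\begin{equation}\label{eps}
D_k\varepsilon_k\le2^{-k},\qquad\min\{2D_k\varepsilon_k,\,3D_kM_kr\}\le2^{-k}\omega(r)\quad\forall r>0.
\end{equation}
Put $\nu_k=M_k/\varepsilon_k$, and choose $\delta_k>0$ with $M_k\delta_k(D_k+1+2\nu_k)\le2^{-k}$. Define
\[
b(t)=\int_0^t\min\Big\{e^{-|r|},\ \inf_{k:\,r\in I_k}\delta_k\Big\}\,dr .
\]
Then $|b|\le1$, and $b$ is $1$-Lipschitz on $\R$ and $\delta_k$-Lipschitz on $I_k$. By the Borel--Cantelli lemma, almost every $r$ lies in finitely many $I_k$, so $b$ is strictly increasing. In coordinates $(s_1,s_2,\zeta)$, set
\[
u=\sum_{k\ge1}u_k,\qquad u_k=\varepsilon_k\chi_k(s_1)\sin\vartheta_k,\qquad\vartheta_k=\nu_k\big(\zeta-b(c_k)s_2\big).
\]

\emph{Step 2: an upper bound for $N_\Y$.} Let $E_1=\partial_{s_1}$ and $E_2=\partial_{s_2}+b(s_1)\partial_\zeta$. Then
\[
E_1u_k=\varepsilon_k\chi_k'\sin\vartheta_k,\qquad E_2u_k=M_k\chi_k\,\big(b(s_1)-b(c_k)\big)\cos\vartheta_k.
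\]
The first function is bounded by $D_k\varepsilon_k$ and is $3D_kM_k$-Lipschitz. The second is bounded by $2^{-k}$ and is $2^{-k}$-Lipschitz. By \eqref{eps}, the series $g_i=\sum_kE_iu_k$ converge uniformly and have modulus $\omega$. So $u$ is $C^1$ along the integral lines of $E_i$, with derivative $g_i$.

Through every point of $\Y$ there are therefore $C^1$ curves in $\Y$ with velocities $(1,0,0,g_1)$ and $(0,1,b,g_2)$. Regular normals are orthogonal to both velocities, and by continuity so are limiting normals. Hence
\begin{equation}\label{upper}
N_\Y(y)\subseteq\{(-A(y)^T\eta,\eta):\eta\in\R^2\},\qquad A=\begin{pmatrix}0&b\\ g_1&g_2\end{pmatrix}.
\end{equation}

\emph{Step 3: equality in \eqref{upper}.} Fix $(s^0,\zeta^0)\in\R^3$, $\alpha\in\R$ and $\varsigma\in\{-1,1\}$. Let $k\to\infty$ along a subsequence with $c_k\to s_1^0$. Put $s^k=(c_k,s_2^0)$, and choose $\zeta^k$ within $\pi/\nu_k$ of $\zeta^0$ such that $\varsigma\sin\vartheta_k=1$ at $(s^k,\zeta^k)$.

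When $\zeta^k$ is replaced by $\zeta^k\pm\pi/\nu_k$, the term $\varsigma u_k$ drops by $2\varepsilon_k$. The earlier terms change by at most $\sum_{j<k}M_j\pi/\nu_k\le\pi\varepsilon_k/9$ in total, and the later ones by at most $2\varepsilon_k/9$. The function $\alpha\zeta$ changes by $\pi|\alpha|\varepsilon_k/M_k$. So for large $k$, the function $\varsigma u+\alpha\zeta$ is strictly larger at $(s^k,\zeta^k)$ than at both points $(s^k,\zeta^k\pm\pi/\nu_k)$.

For such $k$ and sufficiently large $R$, the maximum of
\[
\varsigma u(s,\zeta)+\alpha\zeta-R\|s-s^k\|^2\qquad\text{over}\quad\|s-s^k\|\le1/k,\quad|\zeta-\zeta^k|\le\pi/\nu_k
\]
is therefore attained at an interior point $(s,\zeta)$. At the corresponding $y_k\in\Y$, the vector $(-2R(s-s^k),\alpha,\varsigma)$ is a regular normal. By \eqref{upper}, it equals $(-A(y_k)^T\eta,\eta)$ with $\eta=(\alpha,\varsigma)$. Letting $k\to\infty$, we get $(-A(y)^T\eta,\eta)\in N_\Y(y)$ at the point $y$ above $(s^0,\zeta^0)$. Positive multiples of these $\eta$ are dense in $\R^2$, so equality holds in \eqref{upper}. Since $A$ has modulus $\omega$, this proves (i).

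\emph{Step 4: no integral surface.} A surface tangent to $L_\Y$ is locally a graph over a square in the $s$-plane. Its third coordinate satisfies $\partial_{s_1}\zeta=0$ and $\partial_{s_2}\zeta=b(s_1)$. The first equation makes $\zeta$ independent of $s_1$, so $b$ is constant on an interval. This contradicts strict monotonicity and proves (ii).
\end{proof}

\section{Clarke regular and definable sets}\label{sec:reg}

For the sets usually met in optimization, the transversal $Z$ reduces to a point, and the critical modulus changes. Below, submanifolds have no boundary, and their components may have different dimensions.

\begin{theorem}[Osgood threshold]\label{thm:osgood}
Let $\omega$ be an Osgood modulus, and let $N_\Y$ have modulus $\omega$ locally. Assume one of the following:
\begin{enumerate}[(a)]
\item $\Y$ is Clarke regular;
\item $\Y$ is locally connected, and the points near which $\Y$ is a $C^1$ submanifold are dense in $\Y$.
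\end{enumerate}
Then $\Y$ is a $C^1$ submanifold. Conversely, for every non-Osgood modulus $\omega$, there is a closed set in $\R^2$ that satisfies (a) and (b), has normal cones with modulus $\omega$, and is not a topological manifold.
\end{theorem}
\begin{proof}
We first show that all normal cones are subspaces. In case (b), this holds on a dense set and passes to limits. In case (a), let $v\in T_\Y(\bar y)$, and let $X(y)$ be the projection of $v$ onto the convex cone $T_\Y(y)$. This field is continuous, because $T_\Y$ is the polar of $N_\Y$. Nagumo's theorem \cite{Nag} states that a continuous field with values in the contingent cones of a closed set has a local forward solution in the set. Let $\gamma$ be such a solution starting at $\bar y$. For $t>0$, following $\gamma$ backwards shows that $-X(\gamma(t))\in T_\Y(\gamma(t))$. Letting $t\to0$ gives $-v\in T_\Y(\bar y)$. So $T_\Y(\bar y)$ and $N_\Y(\bar y)$ are subspaces.

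Thus $L_\Y$ has modulus $\omega$ locally, and Lemma~\ref{lem:prod} applies at any $\bar y$. We claim that $0$ is isolated in $Z$. In case (a), $T_\Y(0)=L_\Y(0)$ contains no nonzero vertical vector, which proves the claim.

In case (b), the tangent space at a smooth point $\Phi(s,z)$ is $L_\Y$. That point is therefore isolated in its vertical slice, so $z$ is isolated in $Z$. Hence isolated points are dense in $Z$. Also $Z$ is locally connected, since $Q\times Z$ is. A connected neighborhood of $0$ in $Z$ contains an isolated point, so it is a singleton.

Near $0$, the set $\Y$ is now the graph of a continuous function $w(s)$. The flows preserve this graph, so $\partial_{s_i}w=A(s,w(s))e_i$, and $w$ is $C^1$.

For the converse, define $w(t)=0$ for $t\le0$ and $\int_0^{w(t)}dr/\omega(r)=t$ for $t>0$. This is the classical nontrivial $C^1$ solution of $w'=\omega(w)$. Let $\Y=\{(t,\pm w(t)):t\in\R\}$. The contingent cone at $(y_1,y_2)$ is the line of slope $\operatorname{sign}(y_2)\,\omega(|y_2|)$, and this slope has modulus $\omega$. The regular normal cone is the orthogonal line. It varies continuously, so it equals $N_\Y$. Conditions (a) and (b) hold, but three arcs of $\Y$ meet at the origin.
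\end{proof}

Closed sets definable in an o-minimal structure satisfy (b), by cell decomposition. So the definable case of the next corollary recovers the Lipschitz statement of \cite{Sam} in terms of normal cones.

\begin{corollary}\label{cor:manifold}
A closed set that is Clarke regular or definable has locally Lipschitz normal cones if and only if it is a $C^{1,1}$ submanifold. A closed convex set satisfies \eqref{lip} if and only if it is affine.
\end{corollary}
\begin{proof}
A $C^1$ submanifold is $C^{1,1}$ exactly when its normal spaces are locally Lipschitz. Convex sets are Clarke regular, and their normal cone at a relative boundary point is not a subspace.
\end{proof}

\section{Prescribing the normal cones}\label{sec:flex}

We now study what can happen on the nowhere dense set left out by Corollary~\ref{cor:structure}. There is one obstruction, which comes from Rockafellar's work on epi-Lipschitz sets \cite{Roc}. For a nonzero closed cone $K$, let $\widehat K$ be its set of unit vectors. The cone $\conv K$ contains a line if and only if $0\in\conv\widehat K$. By separation, this means that for every $v$ there is $\xi\in\widehat K$ with $\langle\xi,v\rangle\ge0$.

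\begin{lemma}[The obstruction]\label{lem:line}
If $N_\Y$ is continuous at $\bar y$ and $N_\Y(\bar y)\ne\{0\}$, then $\conv N_\Y(\bar y)$ contains a line.
\end{lemma}
\begin{proof}
Otherwise some $v$ has negative inner product with all unit normals at $\bar y$. Since $N_\Y$ has closed graph, the same holds for all $v'$ near $v$ and all unit normals at points near $\bar y$. Lemma~\ref{lem:inv}, applied to the constant fields $v'$, shows that $\bar y+tv$ is interior to $\Y$ for small $t>0$. The normal cone there is $\{0\}$, which contradicts continuity.
\end{proof}

For existence we remove small polytopes, as in the construction of the Sierpi\'nski carpet.

\begin{lemma}[Removing polytopes]\label{lem:holes}
Let $K$ be a continuous field of closed cones on $\R^p$, and let $O$ be open and dense. For $z\in O$, let $\Xi(z)$ be a dense subset of $\widehat{K(z)}$. Assume that:
\begin{enumerate}[(a)]
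\item for all $z\in O$ and $v\ne0$, some $\xi\in\Xi(z)$ satisfies $\langle\xi,v\rangle>0$;
\item for every $\xi$, the set $\{z\in O:\xi\in\Xi(z)\}$ is open.
\end{enumerate}
Then, for every $\varepsilon>0$, there is a closed set $\Y\supseteq\R^p\setminus O$ such that $N_\Y=K$ on $\Y$, the set $\Y\cap O$ is dense in $\Y$, and $\R^p\setminus\Y$ has measure less than $\varepsilon$.
\end{lemma}
\begin{proof}
Enumerate all pairs $(U_j,V_j)$, $j\ge1$, taken from countable bases of $\R^p$ and of the unit sphere. At step $j$, look for a point $z\in U_j\cap O$ outside the closures of the polytopes already chosen, together with a vector $\xi_1\in\Xi(z)\cap V_j$. If there are none, skip the step. Otherwise, by (a) and compactness, extend $\xi_1$ to a finite family $\xi_i\in\Xi(z)$ for which
\[
P_j=\{x:\langle\xi_i,x-z\rangle>-r\ \text{for all }i\}
\]
is bounded. Choose $r>0$ so small that $\overline P_j$ lies in $U_j\cap O$, misses the earlier closures and has measure less than $2^{-j}\varepsilon$. By (b), we can also arrange that $\xi_i\in\Xi(x)$ for all $i$ and all $x\in\overline P_j$. Set $\Y=\R^p\setminus\bigcup_jP_j$. The closures are disjoint, so $\partial P_j\subseteq\Y$.

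A unit proximal normal at $y\in\Y$ points to the center of an open ball that misses $\Y$ and has $y$ on its boundary. This ball is connected, so it lies in one $P_j$. It is tangent at $y$ to one of the hyperplanes defining $P_j$, so the normal is some $\xi_i\in K(y)$. Taking limits gives $N_\Y\subseteq K$.

Conversely, let $y\in\Y$ and $\xi\in\widehat{K(y)}$. By continuity and density, there are arbitrarily small $U_j\ni y$ and $V_j\ni\xi$ such that $\Xi(z)$ meets $V_j$ for all $z\in U_j\cap O$. The point $y$ lies in at most one of the earlier closures, and then on its boundary. So $U_j$ has a nonempty open part outside them, and step $j$ is not skipped. The open ball of radius $r$ about $z$ lies in $P_j$ and touches $\Y$ at $z-r\xi_1\in U_j\cap O$. Thus $\xi_1\in V_j$ is a proximal normal there. Shrinking $U_j$ and $V_j$ proves that $\xi\in N_\Y(y)$ and that $\Y\cap O$ is dense.
\end{proof}

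\begin{theorem}[Extension of cone fields]\label{thm:flex}
Let $p\ge2$, let $S\subset\R^p$ be nonempty, closed and nowhere dense, and let $K$ be a $\kappa$-Lipschitz field of nonzero closed cones on $S$, with $\kappa>0$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\conv K(y)$ contains a line for every $y\in S$;
\item there is a closed set $\Y\supseteq S$ such that $N_\Y$ is continuous and $N_\Y=K$ on $S$;
\item there is a closed set $\Y\supseteq S$ such that $N_\Y$ is $9\pi\kappa$-Lipschitz and $N_\Y=K$ on $S$.
\end{enumerate}
In (iii), one can arrange that $\R^p\setminus\Y$ has arbitrarily small measure, that $\Y\setminus S$ is dense in $\Y$, and that $L_\Y=\{0\}$ on $\Y\setminus S$.
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:line}. Assume (i). If $\Theta$ is the Hausdorff distance between $\widehat{K_1}$ and $\widehat{K_2}$ in the angular metric, then $\dd(K_1,K_2)=\sin\min\{\Theta,\pi/2\}$, so $\dd\le\Theta\le\pi\dd$. Put $k=\pi\kappa$. The angular distance $e(y,\xi)$ from a unit vector $\xi$ to $\widehat{K(y)}$ is then $k$-Lipschitz in $y$. With $\delta(z)=\dist(z,S)$, define
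\[
E(z,\xi)=\min_{y\in S}\big\{e(y,\xi)+2k\|z-y\|\big\}-7k\delta(z).
\]
This function is continuous, and $9k$-Lipschitz in $z$. If $y$ attains the minimum and $y^*\in S$ is nearest to $z$, then
\[
e(y,\xi)+2k\|z-y\|\le e(y^*,\xi)+2k\delta(z)\le e(y,\xi)+k\|z-y\|+3k\delta(z).
\]
So $\|z-y\|\le3\delta(z)$, and in particular $E=e$ on $S$. By rotating $\xi$ towards $\widehat{K(y)}$, we find for every $a\ge0$ a unit vector $\xi'$ within angle $a$ of $\xi$ such that
\begin{equation}\label{rotate}
E(z,\xi')\le\max\{E(z,\xi)-a,\ -k\delta(z)\}.
\end{equation}

Let $K'(z)$ be the cone whose unit vectors are $\{\xi:E(z,\xi)\le0\}$. It equals $K(z)$ for $z\in S$. If $E(z,\xi)\le0$, then $E(z',\xi)\le9k\|z-z'\|$, so \eqref{rotate} shows that $K'$ is $9k$-Lipschitz.

For $z\in O:=\R^p\setminus S$, put $\Xi(z)=\{\xi:E(z,\xi)<0\}$. By \eqref{rotate}, this set is dense in $\widehat{K'(z)}$, and condition (b) of Lemma~\ref{lem:holes} holds by continuity. Moreover, $\Xi(z)$ is open in the sphere and contains $\widehat{K(y^*)}$. Given $v\ne0$, hypothesis (i) provides $\xi\in\widehat{K(y^*)}$ with $\langle\xi,v\rangle\ge0$. Normalizing $\xi+tv$ for small $t>0$ gives condition (a). Lemma~\ref{lem:holes}, applied to $K'$, proves (iii) and the additional claims.
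\end{proof}

For example, take $S=\R^3\times\{0\}\subset\R^4$, and let $K(y)$ be the orthogonal complement of the contact plane $\spn\{e_1,\,e_2+y_1e_3\}$. The resulting set satisfies \eqref{lip}. An integral surface of $L_\Y$ would lie in $S$, which is impossible by Step 4 of the proof of Theorem~\ref{thm:sharp}. So $\Y_0$ cannot be replaced by $\Y$ in Corollary~\ref{cor:structure}.

We next consider \eqref{lip} with $\kappa=0$. Call a closed cone $K$ \emph{realizable} if $N_\Y\equiv K$ for some nonempty closed set $\Y$.

\begin{theorem}[Constant normal cones]\label{thm:const}
Let $K\subseteq\R^p$ be a closed cone.
\begin{enumerate}[(i)]
\item If $\conv K$ is a subspace, then $K$ is realizable.
\item A convex $K$ is realizable if and only if $K=\{0\}$ or $K$ contains a line.
\item For $p=2$, $K$ is realizable if and only if $\conv K$ is a subspace or $K$ is a half-plane.
\end{enumerate}
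\end{theorem}
\begin{proof}
The cone $\{0\}$ is realized by $\R^p$. If a set realizes $K$ inside $\spn K$, then its product with $K^\perp$ realizes $K$ in $\R^p$. So in the constructions we may assume $\spn K=\R^p$.

(i) Apply Lemma~\ref{lem:holes} with $O=\R^p$ and $\Xi\equiv\widehat K$.

(ii) Necessity is Lemma~\ref{lem:line}. For sufficiency we use a set modeled on the Lelek fan \cite{Lel}. By (i), we may assume $K=\R\times K'\ne\R^p$. Let $T\ne\{0\}$ be the polar of $K'$. Choose a sequence $t_j\in T\setminus\{0\}$ with every tail dense in $T$, and numbers $0<\delta_j\le\|t_j\|/j$ with $\delta_{j+1}\le\delta_j/3$. For finite $J\subset\{1,2,\dots\}$, put $y_J=\sum_{j\in J}(\delta_j,t_j)$. Let $\Y$ be the closure of the set of these points.

For $t\in T$, the point $y_J+(0,t)$ is a limit of points $y_{J\cup\{j\}}$. Thus $\Y+(\{0\}\times T)\subseteq\Y$, which gives $N_\Y\subseteq K$.

Now let $a\in\R$ and $n\in\operatorname{int}K'$. There is $\gamma>0$ with $\langle n,t\rangle\le-\gamma\|t\|$ on $T$. Fix $J$ and an integer $j_0\ge|a|/\gamma$ with $J\subseteq\{1,\dots,j_0\}$. If $J'$ first differs from $J$ at $j$, then $\|y_{J'}-y_J\|\ge\delta_j/2$. So $\|y_{J'}-y_J\|<\delta_{j_0}/2$ forces $J'$ to agree with $J$ up to $j_0$, and then
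\[
\langle(a,n),y_{J'}-y_J\rangle\le\sum_{j\in J',\,j>j_0}\big(|a|/j-\gamma\big)\|t_j\|\le0.
\]
Hence $(a,n)$ is a regular normal at $y_J$. These vectors are dense in $K$ and the points $y_J$ are dense in $\Y$, so $N_\Y\equiv K$.

(iii) By (i), (ii) and Lemma~\ref{lem:line}, only one case remains: $N_\Y\equiv K$ and $\overline{\conv}\,K=\R\times(-\infty,0]$. We must show that $(a,-1)\in K$ for every $a\in\R$.

By Lemma~\ref{lem:inv}, the slices $\Y_t=\{c:(c,t)\in\Y\}$ increase with $t$. They are nowhere dense, because $K\ne\{0\}$ implies that $\Y$ has no interior. Some point $(\bar c,\bar t)\in\Y$ has a proximal normal with negative second coordinate, so $(\bar c,\bar t-\varepsilon)\notin\Y$ for a small $\varepsilon>0$. Hence there is $\eta>0$ such that $t>\bar t-\varepsilon$ for all $(c,t)\in\Y$ with $|c-\bar c|\le\eta$.

Choose $c_1<\bar c<c_2$ within $\eta$ of $\bar c$ and outside $\Y_{\bar t+|a|\eta}$. The function $ac-t$ attains its maximum on $\Y\cap([c_1,c_2]\times\R)$. Comparison with $(\bar c,\bar t)$ shows that $t\le\bar t+|a|\eta$ at a maximizer, so $c_1<c<c_2$ there. Thus $(a,-1)$ is a regular normal at that point and belongs to $K$.
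\end{proof}

\section{Consequences for iL-ADMM}\label{sec:admm}

In \cite[Algorithm 1]{EN}, the point $x_{k+1}$ comes from a proximal step on the augmented Lagrangian of \eqref{problem}, with $f$ and $F$ linearized at $x_k$. It is followed by
\begin{align*}
y_{k+1}&\in\arg\min_{y\in\Y}\ \langle\nabla h(y_k)+G^T\lambda_k,y\rangle+\tfrac\rho2\|F(x_{k+1})+Gy\|^2+\tfrac{\theta_{k+1}}2\|y-y_k\|^2,\\
\lambda_{k+1}&=\lambda_k+\rho\,(F(x_{k+1})+Gy_{k+1}).
\end{align*}
Writing $\Delta y_k=y_k-y_{k-1}$, the optimality condition is
\[
v_k-G^T\lambda_k\in N_\Y(y_k),\qquad v_k:=-\nabla h(y_{k-1})-\theta_k\Delta y_k.
\]
Condition \eqref{lip} enters the analysis through \cite[Lemma 5]{EN}, which bounds $\lambda_{k+1}-\lambda_k$ by the primal steps. Its proof estimates the distance between two particular normals by the Hausdorff distance between the truncated cones. That estimate is valid for $\Y=\R^p$, but not in general.

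\begin{example}[A bounded cycle]
Take $n=m=p=1$, $f=g=h=0$, $F(x)=x^2$, $G=1$ and $\Y=\{-1,1\}$. The problem is feasible, and $N_\Y\equiv\R$. Let $\theta_k\equiv\theta$ and $\rho>2\theta$, and start from $(x_0,y_0,\lambda_0)=(0,1,\rho/2)$. Since $F'(0)=0$, the exact $x$-step keeps $x_k=0$. The $y$-step minimizes $(\lambda_k-\theta y_k)y$ over $\Y$. By induction, $y_k=(-1)^k$ and $\lambda_k=\rho y_k/2$. The iterates are bounded, yet $|F(x_k)+Gy_k|=1$ for all $k$, however large $\rho$ is.
\end{example}

So Theorems 1 and 2 of \cite{EN} need a further hypothesis when $\Y\ne\R^p$. The next lemma gives the exact one for the multiplier estimate.

\begin{lemma}[Multiplier estimate]\label{lem:mult}
Let $\Y$ satisfy \eqref{lip}, and let $S\subseteq\Y$ be compact. The following are equivalent:
\begin{enumerate}[(i)]
\item there is $\sigma>0$ with $\|G^T\mu+n-n'\|\ge\sigma\|\mu\|$ for all $\mu\in\R^m$, $y\in S$ and $n,n'\in N_\Y(y)$;
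\item there is $C$ such that $\|\lambda-\lambda'\|\le C(\|v-v'\|+\|v'\|\,\|y-y'\|)$ whenever $y,y'\in S$, $v-G^T\lambda\in N_\Y(y)$ and $v'-G^T\lambda'\in N_\Y(y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
To get (i) from (ii), take $y'=y$, $\lambda=\mu$, $\lambda'=0$, $v=G^T\mu+n$ and $v'=n'$.

Conversely, put $n=v-G^T\lambda$ and $n'=v'-G^T\lambda'$. Applying (i) at $y'$ with the normals $n'$ and $0$ gives $\|\lambda'\|\le\|v'\|/\sigma$. Hence $\|n'\|\le(1+\|G\|/\sigma)\|v'\|$. By \eqref{lip} and homogeneity, some $n''\in N_\Y(y)$ satisfies $\|n''-n'\|\le\kappa\|n'\|\,\|y-y'\|$. Then
\[
\sigma\|\lambda-\lambda'\|\le\|G^T(\lambda-\lambda')+n-n''\|\le\|v-v'\|+\kappa\Big(1+\frac{\|G\|}\sigma\Big)\|v'\|\,\|y-y'\|.\qedhere
\]
\end{proof}

Suppose that (i) holds, that $y_k\in S$ and $\theta_k\le\theta$ for all $k$, and that $\nabla h$ is $L_h$-Lipschitz on $S$. Put $V=\max_S\|\nabla h\|+\theta\operatorname{diam}S$ and $\kappa'=\kappa(1+\|G\|/\sigma)V$. For $k\ge1$, the proof gives $\|\lambda_k\|\le V/\sigma$ and
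\[
\sigma\|\lambda_{k+1}-\lambda_k\|\le(\theta_{k+1}+\kappa')\|\Delta y_{k+1}\|+(\theta_k+L_h)\|\Delta y_k\|.
\]
This is the inequality on which the analysis in \cite{EN} rests. Its constants do not depend on $\rho$, and boundedness of the multipliers no longer has to be assumed.

For Clarke regular or definable sets, Corollary~\ref{cor:manifold} and compactness reduce (i) to the condition $N_\Y(y)\cap\operatorname{range}G^T=\{0\}$ on $S$. If $G$ is invertible, (i) forces $N_\Y=\{0\}$ on $S$. On the other hand, (i) can hold for sets that are nowhere manifolds. Let $K$ be a union of $p+1$ rays with $\conv K=\R^p$, and realize it by Theorem~\ref{thm:const}. Then $K-K$ lies in finitely many planes, so (i) holds for almost every $G$ when $m\le p-2$.

\section{Conclusions}

We have described the closed sets with Lipschitz normal cones. On a dense open subset they are laminated by $C^{1,1}$ manifolds, and the underlying integrability theorem holds for the Lipschitz modulus and for no weaker one. On a nowhere dense set, the cones are restricted only by the requirement that their convex hulls contain a line. Clarke regular and definable examples are manifolds, and this remains true for all Osgood moduli. For iL-ADMM, the Lipschitz condition yields the multiplier estimate exactly when it is combined with a transversality condition. We have not classified the realizable nonconvex cones in dimension $p\ge3$ whose convex hull is not a subspace, and we leave this case open.

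\end{document}
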